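\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Prof}{\boldsymbol{B}}
\newcommand{\cert}{\mathbf{c}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\acyc}{\mathit{acyc}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\minsum}{\textsc{MinSum}}
\newcommand{\minmax}{\textsc{MinMax}}
\newcommand{\bsum}{\textsc{BoundedMinSum}}
\newcommand{\bmax}{\textsc{BoundedMinMax}}
\newcommand{\Bool}{\textsc{Bool}}
\newcommand{\W}[1]{\textup{W[#1]}}

\title{The parameterised and exact complexity of unravelling multi-agent ranked delegations}
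\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In smart voting, agents rank delegations that are functions of the votes of other agents. Colley, Grandi and Novaro proved that the optimal procedures \minsum{} and \minmax{} for unravelling such ballots lead to NP-complete problems. We sharpen this theorem in two ways. First, we parameterise \minsum{} by the total number $k$ of preference levels lost by the agents. For every set of Boolean delegation functions containing the identity, and every bound on the length of ballots, we show that the problem is polynomial, fixed-parameter tractable, \W{1}-complete, \W{2}-complete or \W{P}-complete, and we say which. The same classification holds for \minmax{} when at most $k$ agents may lose their first preference. Second, for $n$ agents and a binary issue we compute \minsum{} in time $3^n$, \minsum{} with monotone delegations in time $2^n$, and \minmax{} in time $2^n$, up to polynomial factors. When ballots may have any length, all three bases are optimal under the Strong Exponential Time Hypothesis.
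\end{abstract}

\section{Introduction}

Liquid democracy lets an agent either cast a vote or pass it to someone she trusts. Delegations may run in a cycle, and one remedy is to ask each agent for a ranked list of them. The \emph{smart voting} model of Colley, Grandi and Novaro~\cite{CGN} adds a second feature: a delegation may be a function of several votes, such as the majority opinion of three colleagues. Before the votes can be counted, the ballots must be \emph{unravelled}, by choosing one entry from each ballot so that all votes can be computed one after another.

Two optimal ways of doing so were proposed in~\cite{CGN}. The procedure \minsum{} minimises the sum of the preference levels used, and \minmax{} minimises the largest of them. The main result of that paper is that both associated decision problems are NP-complete for Boolean delegations, and polynomial for delegations to single agents. Tyrovolas, Constantinescu and Elkind~\cite{TCE} then located the boundary between P and NP-hardness for all classes of monotone functions. For \minsum{}, anything beyond single-agent delegation is hard.

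These results leave two questions open for the designer of a voting platform. One may hope that almost all agents can keep their first preference, and ask whether this makes unravelling tractable. The hardness proof for \minsum{} in~\cite{CGN} suggests that it might, since it starts from directed feedback vertex set, which is fixed-parameter tractable. Indeed, parameterised complexity is listed there as future work. One may also ask how fast an optimal unravelling can be found for a small electorate, where trying all orderings of the agents already takes $n!$ steps. In this paper we answer both questions for binary issues.

\subsection{Our contribution}

Section~\ref{sec:model} recalls the model. In Section~\ref{sec:param} we prove our main result (Theorem~\ref{thm:main}), which is summarised in Table~\ref{tab:main}. The parameter $k$ is the amount by which the sum of the preference levels may exceed its ideal value $n$. For \minmax{}, which is NP-hard already when the largest level allowed is two~\cite{CGN}, we let $k$ bound the number of agents who lose their first preference.

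\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
Functions allowed & One delegation & Two or more\\
\midrule
only unary functions & P & P\\
only parity functions & FPT, NP-complete & \W{1}-complete\\
only conjunctions, or only disjunctions & \W{2}-complete & \W{2}-complete\\
any other set, e.g., with ternary majority & \W{P}-complete & \W{P}-complete\\
\bottomrule
\end{tabular}
\caption{Complexity for parameter $k$ on a binary issue. The identity is always allowed, and the first row that fits applies. The columns give the number of delegations allowed in a ballot. Conjunctions and disjunctions contain no negations.}
\label{tab:main}
\end{table}

The upper bounds \W{1} and \W{2} are the delicate part. Whether a choice of entries works depends on paths of unbounded length in a graph that the choice itself modifies. We use flow-augmentation to replace this global condition by local ones. On larger finite domains, the same arguments separate the polynomial, fixed-parameter tractable, \W{1}-complete and \W{2}-hard cases for every finite set of functions containing the identity (Theorem~\ref{thm:domain}).

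In Section~\ref{sec:exact} we turn to the number of agents. Up to polynomial factors, \minsum{} on a binary issue takes time $3^n$, while \minmax{} and monotone \minsum{} take time $2^n$. For ballots of unrestricted length, none of these bases can be lowered unless the Strong Exponential Time Hypothesis (SETH) fails (Theorem~\ref{thm:exact}). We conclude in Section~\ref{sec:conc}.

\subsection{Related work}

\paragraph{Unravelling ranked delegations.}
Ranked delegations to single agents are studied in~\cite{KR,Brill}. For expressive delegations, the strongest results we know are those of~\cite{TCE}. For classes of monotone functions containing the identity, they show that \minsum{} is NP-hard, and hard to approximate within $n^{1-\varepsilon}$, as soon as a non-unary function is present. They also show that \minmax{} is polynomial if all functions are conjunctions or all are disjunctions, and NP-hard otherwise. Our classification splits their hard case for \minsum{} into a \W{2}-complete and a \W{P}-complete part, and finds two more levels among non-monotone functions. We borrow two ideas from them: restricting a monotone function to obtain $\wedge$ or $\vee$, and amplifying a gadget that is free to unravel only when a constraint is met.

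\paragraph{Parameterised complexity.}
Parameterised studies of liquid democracy have addressed the concentration of voting weight~\cite{Dey} and control~\cite{Alouf}. We know of none for the unravelling of smart ballots. A related problem is deadlock resolution in wait-for graphs~\cite{Bessy}. There the waiting rule of a process is fixed, whereas the delegates that an agent must wait for depend on the votes cast.

\paragraph{Techniques.}
Directed flow-augmentation is due to Kim, Kratsch, Pilipczuk and Wahlstr\"om~\cite{KKPW}. Hatzel et al.~\cite{Hatzel} combined it with binary constraints describing minimum cuts, in order to obtain an algorithm for a multicut problem. We use such a description to prove membership in \W{1} and \W{2}. Our algorithms for \minsum{} in Section~\ref{sec:exact} are dynamic programs in the style of Held and Karp~\cite{HK}. The lower bounds encode blocks of variables by groups of agents, following Lokshtanov, Marx and Saurabh~\cite{LMS}.

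\section{Smart voting}\label{sec:model}

In this section we recall the model of~\cite{CGN}, define the problems that we study, and collect the known results that we use.

\subsection{Smart ballots and certificates}

A set $\N$ of $n$ agents votes on an issue with a fixed finite domain $\Dom\supseteq\{0,1\}$. The issue is \emph{binary} if $\Dom=\{0,1\}$.

\begin{definition}[Smart ballot]
A \emph{smart ballot} of agent $a$ is a list $B_a=(B_a^1>B_a^2>\cdots)$ whose last item is a \emph{direct vote} in $\Dom$. Each earlier item is a \emph{delegation}, i.e., a non-constant function of the votes of other agents. A ballot is \emph{valid} if no two of its delegations are equivalent. A \emph{profile} $\Prof$ consists of one valid ballot for each agent.
\end{definition}

We write $b$ for the delegation that copies the vote of agent $b$. A \emph{direct voter} has no delegation in her ballot. An \emph{entry} $e=(a,h)$ is the item at \emph{level} $h$ of $B_a$. Its \emph{owner} is $\own(e)=a$, and its \emph{delegates} $S(e)$ are the agents on whose votes it depends. A partial vector $X\in(\Dom\cup\{\Delta\})^{\N}$, where $\Delta$ marks an unknown vote, \emph{forces} an entry to $x$ if the entry has value $x$ in every completion of $X$. A forced entry remains so when more votes become known.

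\begin{definition}[Consistent certificate]
A \emph{certificate} $\cert$ selects a level $\cert_a$ of $B_a$ for every agent $a$. It is \emph{consistent} if the agents can be ordered so that the selected entry of each agent is forced by the votes of the agents before her, the forced value becoming her vote. We call such an ordering a \emph{witness}.
\end{definition}

The resulting votes do not depend on the witness~\cite[Proposition~1]{CGN}. Agent $a$ is \emph{demoted} if $\cert_a>1$, and the \emph{excess} of $\cert$ is $\sum_a(\cert_a-1)$. Among the consistent certificates, \minsum{} minimises the excess and \minmax{} minimises $\max(\cert)$.

The digraph $G_\cert$ on $\N$ has an arc from each agent to each delegate of her selected entry. We write $G$ for this digraph when nobody is demoted. Paths and cycles are always directed, and a path may have length zero.

\begin{example}
Let $B_a=(b\vee c>0)$, $B_b=(a>0)$, $B_c=(d>1)$ and $B_d=(0)$. If nobody is demoted, then $c$ votes $0$, and $a$ and $b$ wait for each other. Demoting only $c$ gives a consistent certificate with witness $d,c,a,b$, although $G_\cert$ still has a cycle. This would fail if $a$ had delegated to the parity $b\oplus c$.
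\end{example}

\subsection{Language restrictions and decision problems}

On a binary issue, the language \Bool{} of~\cite{CGN} allows any delegation, written as the disjunction of all its prime implicants. Forcing can then be tested in polynomial time~\cite[Proposition~2]{CGN}. Hence so can consistency, by repeatedly adding any agent whose selected entry is forced.

Throughout, $\F$ is a set of non-constant functions $\Dom^r\to\Dom$ of any arities $r$, each depending on all its arguments, and $\F$ contains the identity. For $\ell\in\{1,2,\dots,\infty\}$, the language $\F[\ell]$ consists of the valid ballots with at most $\ell$ delegations, each of which applies a function of $\F$ to distinct agents. On a binary issue, delegations are written as in \Bool{}; the set $\F$ may be infinite, and the input is promised to be in the language. On larger domains, $\F$ is finite and its functions are given by tables.

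We study two problems on profiles in $\F[\ell]$, both with parameter $k$.
\begin{itemize}
\item \bsum{}: given $\Prof$ and $k$, is there a consistent certificate of excess at most $k$?
\item \bmax{}: given $\Prof$, $M\ge1$ and $k$, is there a consistent certificate with $\max(\cert)\le M$ that demotes at most $k$ agents?
\end{itemize}
The first is the problem of~\cite{CGN} with bound $n+k$ on the sum of the levels. The second is the problem of~\cite{CGN} when $k=n$.

We treat the two problems together. For upper bounds, each entry $(a,h)$ receives a \emph{cost}, and we ask for a consistent certificate of total cost at most $k$. First entries cost $0$. For $h\geq2$, the cost is $h-1$ in \bsum{}; in \bmax{} it is $1$ if $h\le M$ and $k+1$ otherwise. For lower bounds in Section~\ref{sec:param}, a yes-instance will always yield a consistent certificate of excess at most $k$ with levels at most $2$, and a no-instance will yield no consistent certificate of excess at most $k$. Such a reduction serves both problems, with $M=2$.

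\begin{definition}[Strict function]
A function is \emph{strict} if it is never forced while one of its arguments is unknown.
\end{definition}

Non-constant unary functions are strict. Fixing some, but not all, arguments of a strict function gives a strict function. A Boolean function is strict exactly when flipping any one argument always flips its value, that is, when it is a \emph{parity function} $x_1\oplus\dots\oplus x_r\oplus\gamma$ with $\gamma\in\{0,1\}$. If all delegations are strict, then by definition
\begin{equation}\label{eq:strict}
\cert\text{ is consistent}\iff G_\cert\text{ is acyclic}.
\end{equation}

Two operations will simplify our reductions.

\paragraph{Restriction.} Suppose that $g$ is obtained from $f\in\F$ by fixing some arguments, and that $g$ depends on all the remaining ones. Then a reduction may use $g$ as a delegation: it writes $f$ instead, and fills the fixed arguments with fresh direct voters. These voters cannot be demoted and can be moved to the front of any witness.

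\paragraph{Switching.} On a binary issue, to \emph{switch} an agent $a$ is to negate all entries of $B_a$ and to replace $a$ by $\neg a$ in all other ballots. This only renames the two votes of $a$, so the consistent certificates are unchanged.

\subsection{Background on complexity}

An \emph{fpt algorithm} runs in time $f(k)$ times a polynomial in the input size, for a computable $f$. The class FPT of problems with such an algorithm satisfies $\mathrm{FPT}\subseteq\W{1}\subseteq\W{2}\subseteq\W{P}$. A problem is in \W{P} if it has a nondeterministic fpt algorithm that guesses at most $f(k)$ times logarithmically many bits~\cite{FGbook}. Hardness for these classes refers to fpt many-one reductions.

A \emph{feedback vertex set} of a digraph is a set of vertices meeting all its cycles.

\begin{fact}[\cite{Karp,Chen}]\label{fact:fvs}
Deciding whether a loopless digraph has a feedback vertex set of size at most $k$ is NP-complete. An fpt algorithm finds a minimum feedback vertex set, or reports that all have size above $k$.
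\end{fact}

\begin{fact}[\cite{FG}]\label{fact:mc}
Deciding whether a finite relational structure satisfies a first-order sentence, parameterised by the sentence, is in \W{1} for sentences $\exists x_1\dots\exists x_r\,\psi$ and in \W{2} for sentences $\exists x_1\dots\exists x_r\forall v\,\psi$, where $\psi$ is quantifier-free. The vocabulary may be part of the input.
\end{fact}

An \emph{$st$-cut} is a set of unit-capacity arcs that meets all paths from $s$ to $t$. We write $H+A$ for the digraph $H$ with the pairs in $A$ added as arcs of infinite capacity.

\begin{fact}[Flow-augmentation, {\cite[Theorem~1.2]{KKPW}}]\label{fact:flow}
Given a digraph $H$, vertices $s,t$ and an integer $q$, a deterministic algorithm computes in time $2^{O(q^4\log q)}|V(H)|^{O(1)}$ a family of sets $A\subseteq V(H)\times V(H)$ with the following property. Every inclusion-minimal $st$-cut of $H$ of size at most $q$ is a minimum $st$-cut of $H+A$ for some $A$ in the family.
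\end{fact}

Finally, SETH~\cite{IP} states that for every $\delta>0$ there is a $d$ such that satisfiability of $d$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. The sparsification lemma gives the following consequence.

\begin{fact}[\cite{IPZ}]\label{fact:seth}
Under SETH, for every $\delta>0$ there are $d$ and $C$ such that satisfiability of $d$-CNF formulas with $\nu$ variables and at most $C\nu$ clauses cannot be decided in time $2^{(1-\delta)\nu}\nu^{O(1)}$.
\end{fact}

\section{Parameterised complexity of unravellings}\label{sec:param}

We first develop a tool for the upper bounds. We then consider in turn strict functions, conjunctions and disjunctions, and all other Boolean languages.

\subsection{Expressing acyclicity by an existential formula}

The next lemma shows that, after fpt preprocessing, a small separator can be recognised by looking at its vertices two at a time.

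\begin{lemma}\label{lem:sep}
Given a digraph $H$ and a parameter $q$, an fpt algorithm computes a set $I$ and, for each $i\in I$, vertices $s_i,t_i$, an integer $\lambda_i\le q$ and a relation $R_i\subseteq V(H)^2$, with the following property. For all vertices $s\neq t$ and all $T\subseteq V(H)\setminus\{s,t\}$ with $|T|\le q$, these are equivalent:
\begin{enumerate}
\item[(i)] $H-T$ has no path from $s$ to $t$;
\item[(ii)] there are $i\in I$ and $Y\subseteq T$ with $(s_i,t_i)=(s,t)$, $|Y|=\lambda_i$ and $Y\times Y\subseteq R_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We handle each pair $(s,t)$ separately. If $H$ has no path from $s$ to $t$, a single index with $\lambda_i=0$ suffices, so suppose that it has one.

Form $H'$ by replacing each vertex $v$ with an arc $e_v=(v^-,v^+)$, and each arc $(u,v)$ with $(u^+,v^-)$. By a cut we mean an $s^+t^-$-cut. A set $Y\subseteq V(H)\setminus\{s,t\}$ separates $s$ from $t$ in $H$ if and only if $e_Y=\{e_y\mid y\in Y\}$ is a cut of $H'$.

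Apply Fact~\ref{fact:flow} to $H'$, $s^+$, $t^-$ and $q$. Create an index $i$ with $(s_i,t_i)=(s,t)$ for each returned $A$ such that $H'+A$ has a cut of size at most $q$. Let $\lambda_i\geq1$ be the size of a minimum cut of $H'+A$. Put $(y,y')$ in $R_i$ if some minimum cut of $H'+A$ contains $e_y$ and $e_{y'}$, where $y=y'$ is allowed. This can be tested in polynomial time, since a set $Z$ of unit arcs lies in a minimum cut exactly when deleting it lowers the minimum cut size by $|Z|$.

Assume (i), and let $Y\subseteq T$ be an inclusion-minimal separator. Then $e_Y$ is an inclusion-minimal cut of $H'$, hence a minimum cut of some $H'+A$. The corresponding index satisfies (ii).

Assume (ii), with $i$ arising from $A$. Call a vertex set \emph{tight} if it contains $s^+$ but not $t^-$, and the arcs of $H'+A$ leaving it have total capacity $\lambda_i$. Every minimum cut is the set of arcs leaving a tight set. By submodularity of the cut function, tight sets are closed under union and intersection. For $y,y'\in Y$, choose a tight set $C_{y,y'}$ that both $e_y$ and $e_{y'}$ leave. Then
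\[
C=\bigcup_{y\in Y}\ \bigcap_{y'\in Y}C_{y,y'}
\]
is tight. Let $x\in Y$. We have $x^-\in C$, because $x^-\in C_{x,y'}$ for all $y'$. We have $x^+\notin C$, because $x^+\notin C_{y,x}$ for all $y$. Thus all $\lambda_i$ arcs of $e_Y$ leave $C$, and so no other arc does. Hence $e_Y$ is a cut of $H'$, which gives (i).
\end{proof}

A \emph{selection} is a set $E$ of entries with distinct owners. It determines the certificate in which these owners use their entries in $E$ and all other agents use their first entries. We denote the digraph of this certificate by $G_E$. A selection may contain first entries.

\begin{lemma}\label{lem:acyc}
Given a profile and a parameter $q$, an fpt algorithm computes a relational structure $\mathfrak A$ whose universe contains all agents and entries, and existential formulas $\acyc_r(x_1,\dots,x_r)$ for $r\le q$, depending only on $r$, with the following property. For every selection $E=\{e_1,\dots,e_r\}$, we have $\mathfrak A\models\acyc_r(e_1,\dots,e_r)$ if and only if no cycle of $G_E$ passes through $\own(E)$.
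\end{lemma}

\begin{proof}
Construct $H$ from $G$ in two steps. First, for each entry $e$, add a vertex $s_e$ with arcs to $S(e)$. Then, for each agent $b$, add a vertex $t_b$ with an arc from every vertex that has an arc to $b$. Note that $H$ does not depend on $E$.

Let $T=\own(E)$. Define a digraph $Q_E$ on $E$, with loops allowed. It has an arc $(e,e')$ if $G_E$ has a walk of positive length from $\own(e)$ to $\own(e')$ with no inner vertex in $T$. Agents outside $T$ have the same outgoing arcs in $G$ and $G_E$. So this arc exists if and only if $H-T$ has a path from $s_e$ to $t_{\own(e')}$.

Cutting a closed walk at its visits to $T$ shows that $G_E$ has no cycle through $T$ if and only if $Q_E$ is acyclic. This holds if and only if, for some permutation $\pi$, there is no arc $(e_{\pi(j)},e_{\pi(j')})$ with $j\le j'$.

Apply Lemma~\ref{lem:sep} to $H$ and $q$. The universe of $\mathfrak A$ consists of the agents, the entries and $I$. Its relations are:
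\begin{itemize}
\item $P(i,e,e')$, meaning $(s_i,t_i)=(s_e,t_{\own(e')})$;
\item $L_\lambda(i)$ for $0\le\lambda\le q$, meaning $\lambda_i=\lambda$;
\item $R(i,e,e')$, meaning $(\own(e),\own(e'))\in R_i$.
\end{itemize}
By Lemma~\ref{lem:sep}, the absence of the arc $(x,x')$ from $Q_E$ is expressed by
\[
\mathit{sep}(x,x')=\exists i\Big(P(i,x,x')\wedge\bigvee_{J\subseteq\{1,\dots,r\}}\big(L_{|J|}(i)\wedge\bigwedge_{j,j'\in J}R(i,x_j,x_{j'})\big)\Big).
\]
Take $\acyc_r=\bigvee_\pi\bigwedge_{j\le j'}\mathit{sep}(x_{\pi(j)},x_{\pi(j')})$, with $\acyc_0$ true. The quantifiers can be renamed and moved to the front.
\end{proof}

We will freely add relations to $\mathfrak A$. Given a binary relation for having the same owner and unary relations for the costs $0,\dots,k$, quantifier-free formulas can say that a tuple of entries is a selection, and that its total cost is at most $k$.

\subsection{Strict delegations}

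The three lemmas of this subsection hold on every finite domain.

\begin{lemma}\label{lem:easy}
If all functions in $\F$ are unary, both problems are in P. If all are strict and $\ell=1$, both problems are in FPT, and they are NP-complete if some function is not unary.
\end{lemma}

\begin{proof}
In the unary case we argue as in~\cite[Theorem~2]{CGN}. Represent each entry by an arc from its owner to its delegate, or to a new root if it is a direct vote. By~\eqref{eq:strict}, the consistent certificates are the spanning trees directed towards the root. A cheapest one can be found in polynomial time~\cite{Edmonds}.

If $\ell=1$, a demoted agent votes directly. By~\eqref{eq:strict}, a certificate is then consistent exactly when its demoted agents form a feedback vertex set of $G$. Each demotion costs $1$, unless $M=1$ and none is allowed. So Fact~\ref{fact:fvs} gives an fpt algorithm.

Membership in NP is clear. For hardness, restrict a non-unary function of $\F$ to a strict function $g$ of two arguments, and take an instance of feedback vertex set. Each vertex $v$ becomes an agent. She votes $0$ directly if she has no out-neighbour, and has ballot $(u>0)$ if $u$ is the only one. Otherwise she is the root of a binary tree whose leaves are her out-neighbours and whose other nodes are fresh agents. Each internal node has ballot $(g(u,u')>0)$, where $u,u'$ are its children. Every cycle through a fresh agent passes through the root of her tree. Hence the minimum size of a feedback vertex set is unchanged.
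\end{proof}

\begin{lemma}\label{lem:inW1}
If all functions in $\F$ are strict, both problems are in \W{1} for every $\ell$.
\end{lemma}

\begin{proof}
By~\eqref{eq:strict}, the demoted agents of a consistent certificate form a feedback vertex set of $G$. Using Fact~\ref{fact:fvs}, we either reject or find a feedback vertex set $W$ of $G$ with $|W|\le k$.

We claim that the answer is yes if and only if there is a selection $E$ with $|E|\le2k$ and cost at most $k$, such that $W\subseteq\own(E)$ and no cycle of $G_E$ passes through $\own(E)$. Given a solution, let $E$ consist of the entries used by the demoted agents and by the agents in $W$. Conversely, given $E$, a cycle of $G_E$ would avoid $\own(E)$, and would thus be a cycle of $G$ avoiding $W$. So $G_E$ is acyclic.

The condition $W\subseteq\own(E)$ says that $|W|$ of the entries have their owner in $W$. This is quantifier-free, given a unary relation for such entries. By Lemma~\ref{lem:acyc}, the claim is therefore expressed by a disjunction, over $|E|=0,\dots,2k$, of existential sentences. This is an existential sentence whose length is bounded by a computable function of $k$, and Fact~\ref{fact:mc} applies.
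\end{proof}

We now show that a second delegation in the ballots suffices for hardness. We reduce from \textsc{Multicoloured Clique}, which is \W{1}-hard~\cite{Cygan}. Its input is a graph whose vertices are partitioned into classes $V_1,\dots,V_q$, with parameter $q$, and it asks for a clique with one vertex in each class.

\begin{lemma}\label{lem:W1hard}
If $\F$ contains a strict function that is not unary and $\ell\ge2$, both problems are \W{1}-hard.
\end{lemma}

\begin{proof}
By restriction we have a strict function $g$ of two arguments. For $i<j$, let $E_{ij}$ be the set of edges between $V_i$ and $V_j$. We may assume that $q\geq 2$ and that every $E_{ij}$ is non-empty. By duplicating vertices, we may assume that every $V_i$ and every $E_{ij}$ has at least two elements. Order each of these sets cyclically, and let $\nxt$ denote the successor. Let $m=\binom q2$, and choose edges $e_1,\dots,e_m$, one from each $E_{ij}$.

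The agents are the vertices, the edges in the sets $E_{ij}$, and $z_1,\dots,z_m$. Their ballots are:
\begin{itemize}
\item $B_v=(g(\nxt(v),z_m)>0)$ for each vertex $v$;
\item $B_e=(\nxt(e)>g(u,v)>0)$ for each edge $e=uv$;
\item $B_{z_1}=(e_1>0)$, and $B_{z_j}=(g(z_{j-1},e_j)>0)$ for $2\le j\le m$.
\end{itemize}
Let $k=q+m$.

Given a multicoloured clique, move its $q$ vertices and $m$ edges to level $2$. A witness starts with these vertices and then these edges. It continues with the other edges, going backwards around each $E_{ij}$, and then with $z_1,\dots,z_m$. It ends with the other vertices, going backwards around each $V_i$.

Conversely, let $\cert$ be consistent with excess at most $k$. The sets $V_i$ and $E_{ij}$ form $k$ disjoint cycles of $G$. By~\eqref{eq:strict}, each contains exactly one demoted agent, who is at level $2$, and no other agent is demoted. In $G_\cert$ there is thus a path from $z_m$ to the demoted edge of each $E_{ij}$, and from that edge to both its endpoints. A vertex that is not demoted has an arc to $z_m$. As $G_\cert$ is acyclic, both endpoints are demoted. Hence the demoted vertices form a multicoloured clique.
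\end{proof}

\subsection{Conjunctions and disjunctions}

With disjunctions, a consistent certificate may leave cycles in place. For a certificate $\cert$, let $Z(\cert)$ be the set of agents with a path in $G_\cert$ to an agent whose selected entry is the direct vote $1$. If all delegations are disjunctions of variables, then
\begin{equation}\label{eq:or}
\cert\text{ is consistent}\iff G_\cert-Z(\cert)\text{ is acyclic}.
\end{equation}
Indeed, by induction along a witness, every agent who votes $1$ lies in $Z(\cert)$. The agents outside $Z(\cert)$ thus vote $0$, and each of them must come after all her delegates. Conversely, the agents of $Z(\cert)$ can be forced to $1$ in order of their distance to a direct vote for $1$. The others can then follow in reverse topological order.

\begin{lemma}\label{lem:inW2}
On a binary issue, if all functions in $\F$ are disjunctions of variables, or all are conjunctions of variables, both problems are in \W{2} for every $\ell$.
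\end{lemma}

\begin{proof}
Switching all agents turns conjunctions into disjunctions, so we consider the latter. The idea is to describe the agents who vote $1$ through paths in the fixed digraph $G$, and to apply Lemma~\ref{lem:acyc} to the rest.

For each strong component $C$ of $G$, use Fact~\ref{fact:fvs} to compute a minimum feedback vertex set $W_C$ of $G[C]$, provided that it has size at most $k$. Otherwise let $W_C=C$. The union $W$ of these sets meets every cycle of $G$, although it may be large.

Let $Z_0$ be the set of agents with a path in $G$ to a direct voter for $1$. Given entries $e_1,\dots,e_p$, let $Z_i$ consist of $Z_{i-1}$ and all agents with a path in $G$ to $\own(e_i)$. Any agent with a path in $G$ into $Z_i$ belongs to $Z_i$.

We claim that the answer is yes if and only if there are entries $e_1,\dots,e_p$ with $p\le k$, and a selection $E$ with $|E|\le2k$, such that:
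\begin{enumerate}
\item[(a)] the total cost of $e_1,\dots,e_p$ and $E$ is at most $k$;
\item[(b)] each $e_i$ is the direct vote $1$ or has a delegate in $Z_{i-1}$;
\item[(c)] no cycle of $G_E$ passes through $\own(E)$;
\item[(d)] $W\subseteq Z_p\cup\own(E)$.
\end{enumerate}

For the right-to-left direction, keep the entries $e_i$ with $\own(e_i)\notin Z_{i-1}$, and the entries of $E$ whose owner is outside $Z_p$. These have distinct owners, and so determine a certificate $\cert$ of cost at most $k$.

We show that $Z_i\subseteq Z(\cert)$ by induction on $i$. The paths defining $Z_0$ stay inside $Z_0$, where all agents use their first entry, so they are paths of $G_\cert$. Let $i\ge1$. If $e_i$ was not kept, then $Z_i=Z_{i-1}$. If it was kept, then $\own(e_i)\in Z(\cert)$ by (b). A path in $G$ from an agent of $Z_i\setminus Z_{i-1}$ to $\own(e_i)$ stays inside $Z_i\setminus Z_{i-1}$. All agents of this set other than $\own(e_i)$ use their first entry, so the path is also in $G_\cert$. This completes the induction.

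Now a cycle of $G_\cert-Z(\cert)$ would avoid $Z_p$, and so would be a cycle of $G_E$. By (c) it would avoid $\own(E)$, and so would be a cycle of $G$. It would then meet $W$, contradicting (d). By~\eqref{eq:or}, $\cert$ is consistent.

For the left-to-right direction, choose a consistent certificate $\cert$ of cost at most $k$ with the fewest demoted agents. Let $U=\N\setminus Z(\cert)$. No arc of $G_\cert$ leaves $U$, and $G_\cert[U]$ is acyclic.

The key observation is that no arc of $G$ leaves $U$ either. Suppose that $a\in U$ has an arc of $G$ into $Z(\cert)$. Then $a$ is demoted; let $\cert'$ return her to level $1$. The paths defining $Z(\cert)$ do not visit $a$, so $Z(\cert')\supseteq Z(\cert)\cup\{a\}$. Hence $G_{\cert'}-Z(\cert')$ is a subgraph of $G_\cert[U]$. By~\eqref{eq:or}, $\cert'$ is consistent, contradicting the choice of $\cert$.

It follows that a strong component $C$ of $G$ that meets $U$ is contained in $U$. The demoted agents in $C$ then form a feedback vertex set of $G[C]$, so there are at least $|W_C|$ of them. Summing over these components gives $|W\cap U|\le k$. Let $E$ consist of the entries used by those agents of $U$ who are demoted or lie in $W$. Then $|E|\le2k$. Moreover, $G_E$ and $G_\cert$ have the same outgoing arcs at all agents of $U$, which gives (c).

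Let $e_1,\dots,e_p$ be the entries used by the demoted agents of $Z(\cert)$, sorted by non-decreasing distance in $G_\cert$ to a direct vote for $1$. Then (a) holds. Starting at any agent of $Z(\cert)$, follow a shortest path to a direct vote for $1$, and stop on reaching a demoted agent or the end of the path. The part traversed is a path of $G$, and it ends at some $\own(e_j)$ or at a direct voter for $1$. Hence $Z(\cert)\subseteq Z_p$, which gives (d). If $e_i$ is not the direct vote $1$, apply the same argument to the agent following $\own(e_i)$ on a shortest path. Any $\own(e_j)$ reached has smaller distance than $\own(e_i)$, so $j<i$. This gives (b) and proves the claim.

It remains to express the claim. Take the structure of Lemma~\ref{lem:acyc} with $q=2k$. Add unary relations for $W$, for $Z_0$, and for the entries that are the direct vote $1$ or have a delegate in $Z_0$. Add binary relations for ``$v=\own(e)$'', ``$v$ has a path in $G$ to $\own(e)$'' and ``a delegate of $e$ has a path in $G$ to $\own(e')$''. For fixed $p$ and $r=|E|$, conditions (a) and (b) are now quantifier-free, (c) is existential, and (d) needs a single universal quantifier. We obtain a sentence $\exists\bar x_{p,r}\forall v\,\psi_{p,r}$, and we use disjoint tuples $\bar x_{p,r}$ for different pairs.

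Finally, for each pair $(p,r)$ add a new element, and a unary relation $D_{p,r}$ containing only that element. With $\bar x$ listing all the tuples, the sentence
\[
\exists u\,\exists\bar x\,\forall v\bigvee_{p\le k,\ r\le2k}\big(D_{p,r}(u)\wedge\psi_{p,r}\big)
\]
holds exactly on yes-instances. Its length is bounded by a computable function of $k$, so Fact~\ref{fact:mc} applies.
\end{proof}

The matching lower bound holds for any function that is not strict, on any finite domain. We reduce from \textsc{Hitting Set}, which is \W{2}-hard~\cite{FGbook}. Given non-empty subsets of a universe $U$ and a parameter $k\le|U|$, it asks whether some $k$ or fewer elements meet all the subsets.

\begin{lemma}\label{lem:W2hard}
If $\F$ contains a function that is not strict, both problems are \W{2}-hard for every $\ell\geq1$.
\end{lemma}

\begin{proof}
Let $f\in\F$ be such a function. It has an argument $y$ such that $f$ is constant in $y$ for some values of the other arguments. Since $f$ depends on $y$, it is not constant in $y$ for some other values. Pass from the first values to the second, one argument at a time. At some step we find a restriction $g(x,y)$ and $\alpha,\beta\in\Dom$ such that $g(\alpha,\cdot)$ is constant and $g(\beta,\cdot)$ is not.

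Create a direct voter $z$ for $\beta$, and for each $u\in U$ an agent with $B_u=(z>\alpha)$. For each subset $\{u_1,\dots,u_r\}$ in the instance, create $k+1$ disjoint \emph{rings}. A ring has fresh agents $p_1,\dots,p_{r+1}$ with
\[
B_{p_i}=(g(u_i,p_{i+1})>0)\quad\text{for }i\le r,\qquad B_{p_{r+1}}=(p_1>0).
\]

Given a hitting set of size at most $k$, demote its elements. After $z$ and the agents of $U$ have voted, each ring has an agent $p_i$ for whom $u_i$ votes $\alpha$. Her delegation is forced, and the rest of the ring follows backwards from her.

Conversely, take a consistent certificate of excess at most $k$. Each subset has a ring with no demoted agent. Consider the first agent of that ring in a witness. She cannot be $p_{r+1}$, so she is some $p_i$ whose delegation is forced while $p_{i+1}$ is unknown. This is impossible if $u_i$ votes $\beta$, so $u_i$ is demoted. Hence the demoted agents of $U$ form a hitting set.
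\end{proof}

\begin{remark}
The reduction for \minsum{} in~\cite{CGN} uses conjunctions with all direct votes equal to $1$, and its instances are those of feedback vertex set. Lemma~\ref{lem:W2hard} shows that fixed-parameter tractability is lost once both direct votes may occur, unless $\mathrm{FPT}=\W{2}$.
\end{remark}

\subsection{The remaining Boolean languages}

\begin{lemma}\label{lem:inWP}
Both problems are in \W{P} for every $\F$ and $\ell$.
\end{lemma}

\begin{proof}
Guess the at most $k$ entries used by demoted agents, with logarithmically many bits for each. Then check cost and consistency in polynomial time.
\end{proof}

For hardness we reduce from weighted monotone circuit satisfiability, which is \W{P}-hard~\cite{ADF,FGbook}. Given a circuit of binary $\wedge$-gates and $\vee$-gates and a parameter $k$, it asks whether the circuit can be satisfied by setting at most $k$ inputs to true.

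\begin{lemma}\label{lem:WPhard}
On a binary issue, suppose that $\F$ is not contained in the parity functions, nor in the conjunctions of variables, nor in the disjunctions of variables. Then both problems are \W{P}-hard for every $\ell\geq1$.
\end{lemma}

\begin{proof}
We first give a reduction that uses $\wedge$, $\vee$ and the identity. Let $o$ be the output of the circuit. Add $k+1$ further $\vee$-gates $p_1,\dots,p_{k+1}$, where the predecessors of $p_j$ are $o$ and $p_j$ itself, in this order. Create a direct voter $z$ for $0$, and an agent with $B_x=(z>1)$ for each input $x$. For each gate $w$ with operation $\circ$ and predecessors $u,v$, create three agents with
\[
B_{w'}=(u>0),\qquad B_{w''}=(v>0),\qquad B_w=(w'\circ w''>0).
\]

Given a satisfying assignment with at most $k$ true inputs, demote these inputs. The agents of the original circuit can vote in topological order, and $o$ votes $1$. For each $j$, they can be followed by $p_j'$, $p_j$ and $p_j''$.

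Conversely, take a consistent certificate of excess at most $k$, and set exactly the demoted inputs to true. An agent belonging to a gate can vote $1$ only if she is not demoted. By induction along the original circuit, every node whose agent votes $1$ is therefore true. For some $j$, none of $p_j,p_j',p_j''$ is demoted. Then $p_j''$ comes after $p_j$ in a witness, so $p_j'\vee p_j''$ is forced by $p_j'$ alone. Hence $p_j'$ and $o$ vote $1$, and the circuit is satisfied.

We now carry out this reduction in $\F[1]$. Suppose first that all functions in $\F$ are monotone. One of them is not a disjunction, so it has a minimal true set with at least two variables. Fix all but two of these to $1$, and all variables outside the set to $0$. The result is $\wedge$. Dually, a function that is not a conjunction restricts to $\vee$.

Suppose next that some function in $\F$ is not monotone. It then restricts to negation. Let $f\in\F$ be a function that is not a parity function. We claim that some restriction of $f$ to two arguments is true at an odd number of its four points. Otherwise, for each $i$, the change in $f$ caused by flipping argument $i$ would be unaffected by flipping any argument. It would thus be constant, and non-zero because $f$ depends on argument $i$, making $f$ a parity function. So $f$ has a restriction
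\[
g(x,y)=\big((x\oplus\alpha)\wedge(y\oplus\beta)\big)\oplus\gamma
\]
with $\alpha,\beta,\gamma\in\{0,1\}$. Both $\wedge$ and $\vee$ can be turned into $g$ by negating some of their arguments and possibly their value. Hence, by switching a suitable subset of $\{w,w',w''\}$, we turn the delegation of gate $w$ into $g(w',w'')$. The three agents occur in no other binary delegation, so this can be done for all gates independently. All other delegations are unary, and end up as the identity or negation.
\end{proof}

\subsection{The classification}

We can now state our main result.

\begin{theorem}\label{thm:main}
Consider a binary issue, a set $\F$ of Boolean delegation functions containing the identity, and $\ell\in\{1,2,\dots,\infty\}$. If all functions in $\F$ are unary, then \bsum{} and \bmax{} on $\F[\ell]$ are in P. Otherwise, with parameter $k$, both problems are:
\begin{enumerate}
\item in FPT, and NP-complete, if all functions in $\F$ are parity functions and $\ell=1$;
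\item \W{1}-complete, if all are parity functions and $\ell\ge2$;
\item \W{2}-complete, if all are conjunctions of variables or all are disjunctions of variables;
\item \W{P}-complete in every other case.
\end{enumerate}
For \bmax{}, the hardness results hold with $M=2$.
\end{theorem}

\begin{proof}
The unary case and item~1 are Lemma~\ref{lem:easy}. Item~2 follows from Lemmas~\ref{lem:inW1} and~\ref{lem:W1hard}. Item~3 follows from Lemmas~\ref{lem:inW2} and~\ref{lem:W2hard}, since a conjunction or disjunction of two or more variables is not strict. Item~4 follows from Lemmas~\ref{lem:inWP} and~\ref{lem:WPhard}.
\end{proof}

In particular, both problems are \W{P}-complete on \Bool{}. This is already so when each ballot has at most one delegation, either to a single agent or to the majority of three agents.

Lemmas~\ref{lem:easy}, \ref{lem:inW1}, \ref{lem:W1hard}, \ref{lem:W2hard} and~\ref{lem:inWP} do not need the issue to be binary, and they give the following.

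\begin{theorem}\label{thm:domain}
Let $\Dom$ be a finite domain and $\F$ a finite set of delegation functions containing the identity. If all functions in $\F$ are unary, both problems are in P. If all are strict but not all are unary, both are in FPT for $\ell=1$ and \W{1}-complete for $\ell\ge2$. If some function is not strict, both are \W{2}-hard and in \W{P}.
\end{theorem}

Exhaustive search solves both problems in time $|\Prof|^{k+O(1)}$, where $|\Prof|$ is the size of the profile. Combining Lemma~\ref{lem:W2hard} with the argument of P\u{a}tra\c{s}cu and Williams~\cite{PW} for dominating sets shows that this is close to optimal.

\begin{proposition}
Suppose that $\F$ contains a function that is not strict, and fix $k\ge2$ and $\varepsilon>0$. Under SETH, neither problem on $\F[1]$ can be solved in time $O(|\Prof|^{k-\varepsilon})$.
\end{proposition}

\begin{proof}
We may assume that $\varepsilon\le1$. Split the $\nu$ variables of a $d$-CNF formula into $k$ blocks of size at most $\lceil\nu/k\rceil$. Let the universe consist of the assignments to single blocks. Take one subset for each block, containing all its assignments, and one for each clause, containing the block assignments that satisfy it. A hitting set of size at most $k$ exists exactly when the formula is satisfiable. Lemma~\ref{lem:W2hard} gives a profile of size $2^{\nu/k}\nu^{O(1)}$. The supposed algorithm would thus decide satisfiability in time $2^{(1-\varepsilon/k)\nu}\nu^{O(1)}$ for every $d$.
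\end{proof}

\section{Exact complexity of unravellings}\label{sec:exact}

In this section the issue is binary, and ballots are in \Bool{} with no bound on their length. We consider \bmax{} in its original form, with $k=n$. The notation $O^*$ hides factors polynomial in $|\Prof|$.

\subsection{Algorithms}

\begin{lemma}\label{lem:alg}
An optimal certificate can be found in time $O^*(3^n)$ for \minsum{}, in time $O^*(2^n)$ for \minsum{} if all delegations are monotone, and in time $O^*(2^n)$ for \minmax{}.
\end{lemma}

\begin{proof}
Consider an acyclic digraph on the $3^n$ partial vectors. If $X_a=\Delta$ and $X$ forces entry $(a,h)$ to $x$, there is an arc of length $h-1$ from $X$ to the vector obtained by setting $X_a=x$. A path from $\Delta^n$ to a complete vector is the same as a consistent certificate with a witness, and its length is the excess. A shortest such path gives the first claim.

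Whether a monotone entry is forced to $x$ depends only on which agents are known to vote $x$. Let $d_x(A)$ be the distance from $\Delta^n$ to the vector with $x$ on $A$ and $\Delta$ elsewhere. All these distances can be computed in time $O^*(2^n)$, since the relevant paths visit only vectors of this form. A path to a complete vector splits into its steps assigning $1$ and its steps assigning $0$, and each subsequence is itself a path from $\Delta^n$. Conversely, two such paths on complementary sets of agents can be performed one after the other. The minimum excess is therefore $\min_{A\subseteq\N}\big(d_1(A)+d_0(\N\setminus A)\big)$.

For \minmax{}, try every bound $M$ and every vector $X^*\in\{0,1\}^n$. Starting from $\Delta^n$, repeatedly choose an agent $a$ without a vote who has an entry of level at most $M$ that is forced to $X^*_a$, and give her that vote. If all agents receive a vote, we have a consistent certificate with $\max(\cert)\le M$. Conversely, if such a certificate with votes $X^*$ exists, the process cannot stop early: the first agent of its witness who has no vote can always be chosen.
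\end{proof}

\subsection{Lower bounds}

It may be surprising that $3^n$ steps can be needed when there are only $2^n$ outcomes. The reason is that an agent can carry information by not having voted yet. A \emph{code} of length $g$ and weight $u\geq1$ is a set $\K\subseteq\{0,1,\Delta\}^g$ of at least two words, each having exactly $u$ known positions.

\begin{lemma}\label{lem:code}
Fix a code $\K$ of length $g$ and weight $u$, integers $d,C$, and $\eta>0$. Let $b=\lfloor\log_2|\K|\rfloor$. From a $d$-CNF formula $\varphi$ with $\nu$ variables and at most $C\nu$ clauses, one can compute in polynomial time integers $k,M$ and a \Bool{} profile with at most $(g/b+\eta)\nu+O(\log\nu)$ agents, such that:
\begin{enumerate}
\item[(i)] $\varphi$ is satisfiable if and only if some consistent certificate has excess at most $k$;
\item[(ii)] if $u=g$, then $\varphi$ is satisfiable if and only if some consistent certificate has $\max(\cert)\le M$.
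\end{enumerate}
All delegations can be taken to be conjunctions of literals. Alternatively, if no word of $\K$ contains $0$, they can all be taken to be monotone.
\end{lemma}

\begin{proof}
We may assume that every variable occurs in $\varphi$. Split the variables into $\gamma=\lceil\nu/b\rceil$ blocks of size at most $b$. For each block, create a \emph{group} of $g$ agents, and fix a map from $\K$ onto the assignments to the block.

Split the clauses into $m\le\eta\nu+1$ batches of size at most $\lceil C/\eta\rceil$, and create a \emph{checker} for each batch. Consider each way of choosing one codeword for every block that has a variable in the batch. If the encoded assignment satisfies the batch, form the conjunction of literals stating that the corresponding groups vote as the codewords prescribe in their known positions. The checker ranks all these conjunctions in any order, followed by the direct vote $0$. Their number is at most a constant $\rho$. Set
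\[
L=m\rho+g\gamma+1,\qquad k=Lu\gamma+L-1,\qquad M=L+2.
\]
Note that $\rho+1\le M\le k+1$ and $k=O(\nu^2)$.

We will need to repeat a delegation in a valid ballot. Create $\lceil\log_2(k+1)\rceil$ \emph{padding} agents, who are direct voters for $1$, and let $y$ be one of them. For a delegation $\psi$ on other agents and $j\le k+1$, let $\psi^{\times j}$ denote a list of $j$ delegations, obtained by conjoining $\psi$ with $j$ different sets of padding agents. These are pairwise inequivalent. The padding agents can be put first in any witness, after which each of these delegations behaves exactly as $\psi$.

There are three more agents $z,p,p'$. The remaining ballots are:
\begin{itemize}
\item $B_a=(z^{\times L}>y>0)$ for each agent $a$ in a group;
\item $B_z=(\text{the conjunction of all checkers}>0)$;
\item $B_p=((\neg z\wedge p')^{\times(k+1)}>0)$ and $B_{p'}=(p^{\times(k+1)}>0)$.
\end{itemize}
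For the monotone version, replace $\neg z\wedge p'$ by $z\vee p'$. In both versions, this delegation is forced while $p'$ is unknown exactly when $z$ is known to vote $1$. Each delegation has at most two prime implicants, so the profile has polynomial size.

Suppose that $\varphi$ is satisfiable, and encode a satisfying assignment by one codeword for each group. The $u\gamma$ agents in known positions vote as prescribed, using level $L+1$ or $L+2$. Each checker then uses the matching conjunction and votes $1$. After that, $z$, the other group agents, $p$ and $p'$ can use their first entries, in this order. The excess is at most $u\gamma(L+1)+m\rho\le k$, and no level exceeds $M$.

Conversely, take a consistent certificate with excess at most $k$, or, if $u=g$, one with $\max(\cert)\le M$. Fix a witness. Neither $p$ nor $p'$ uses her direct vote. So $p'$ comes after $p$, and therefore $z$ votes $1$. It follows that $z$ is not demoted, and that all checkers precede $z$ and vote $1$. Each checker thus uses a conjunction all of whose literals have been made true by agents preceding $z$.

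Let $Y$ be the partial vector of the votes of the group agents who precede $z$. Every group is read by some checker, so $Y$ has at least $u$ known positions in each group. We claim that it has exactly $u$. This is immediate if $u=g$. Otherwise, note that a group agent who precedes $z$ contributes at least $L$ to the excess, and that $k<L(u\gamma+1)$.

Consequently, each codeword used by a checker coincides with $Y$ on its group. All checkers therefore refer to the same assignment, and this assignment satisfies every batch.
\end{proof}

\begin{theorem}\label{thm:exact}
On \Bool{} profiles with $n$ agents, \minsum{} can be computed in time $O^*(3^n)$, while \minmax{} and \minsum{} with monotone delegations can be computed in time $O^*(2^n)$. Under SETH, for ballots of unrestricted length and every $\varepsilon\in(0,1)$:
\begin{enumerate}
\item \bsum{} cannot be solved in time $O^*((3-\varepsilon)^n)$, even if all delegations are conjunctions of literals;
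\item \bsum{} with monotone delegations cannot be solved in time $O^*((2-\varepsilon)^n)$;
\item \bmax{} cannot be solved in time $O^*((2-\varepsilon)^n)$, even if all delegations are conjunctions of literals.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Lemma~\ref{lem:alg}. For the lower bounds we choose a code for each item.
\begin{enumerate}
\item Let $g=3t$, and take all words with $u=2t$ known positions. Their number $\binom{3t}{2t}2^{2t}$ is the largest term in the binomial expansion of $(2+1)^g$, so it is at least $3^g/(g+1)$.
\item Let $g=2t$, and take all words in $\{1,\Delta\}^g$ with $u=t$ ones. There are at least $2^g/(g+1)$ of them.
\item Take $\{0,1\}^g$, so that $u=g$.
\end{enumerate}
Let $\theta=3$ in the first case and $\theta=2$ in the others. In each case, $g/b$ tends to $1/\log_2\theta$ as $g$ grows. Hence we can fix $g$ and $\eta,\delta>0$, depending only on $\varepsilon$, such that
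\[
(g/b+\eta)\log_2(\theta-\varepsilon)\le1-\delta.
\]
By Lemma~\ref{lem:code}, an algorithm with running time $O^*((\theta-\varepsilon)^n)$ would decide satisfiability of $d$-CNF formulas with at most $C\nu$ clauses in time $2^{(1-\delta)\nu}\nu^{O(1)}$, for all $d$ and $C$. This contradicts Fact~\ref{fact:seth}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We refined the NP-completeness of optimal unravelling into a full parameterised classification of the Boolean languages that allow single-agent delegation (Theorem~\ref{thm:main}). Unless $\mathrm{FPT}=\W{1}$, a small number of lost preference levels gives fixed-parameter tractability only for unary delegations, and for parity delegations with one delegation per ballot. Beyond these cases, the complexity is \W{1} when agents must wait for all their delegates, \W{2} when only conjunctions or only disjunctions are allowed, and \W{P} otherwise.

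We also determined, under SETH, the best exponential dependence on the number of agents for ballots of unrestricted length (Theorem~\ref{thm:exact}). Under that hypothesis \minsum{} is strictly harder than \minmax{}, and allowing negation raises its base from $2$ to $3$.

\paragraph{Future work.}
On domains with three or more alternatives, Theorem~\ref{thm:domain} places the non-strict languages between \W{2} and \W{P}, and we do not know whether other levels of the W-hierarchy occur. The lower bounds of Theorem~\ref{thm:exact} use long ballots, so smaller bases may be possible when each agent lists only a few delegations.

\end{document}
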